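\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SPi}{\mathcal{C}(\Pi)}
\newcommand{\hY}{\hat Y}
\newcommand{\hU}{\hat U}
\newcommand{\hW}{\hat W}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}

\title{Contextual bandits with any number of knapsacks in $\tilde O(\sqrt{KT})$ oracle calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits with $K$ actions, $T$ rounds and $d$ knapsack constraints, where the learner competes with an arbitrary policy set $\Pi$ that it reaches through an arg max oracle. \citet{ADL} obtained regret $O((\OPT/B+1)\sqrt{KTL})$, where $B$ is the budget and $L=\ln(dT|\Pi|/\delta)$, using $\tilde O(d\sqrt{KT\ln|\Pi|})$ oracle calls. We give a polynomial-time algorithm with the same regret that makes $O(\sqrt{KT/L}+\sqrt{T\ln T})$ calls, \emph{however large $d$ and $\Pi$ are}. A lower bound, valid even with full feedback, shows that for bounded $K$ and many resources the algorithm's number of calls is optimal up to factors logarithmic in $d$ and $T$. The algorithm also handles Lipschitz concave objectives.
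\end{abstract}

\section{Introduction}

In a \emph{contextual bandit} problem \citep{LZ}, a learner repeatedly sees a context, picks one of $K$ actions, and finds out only what that action earned. In many applications the actions also draw on stocks that cannot be refilled. An advertising platform has one budget for each advertiser, and a retailer has one inventory for each product. The number $d$ of such resources can be very large.

\citet{BKS} formalized resource limits as Bandits with Knapsacks, and \citet{AD} extended the model to concave objectives. \citet{BLS} added contexts and an arbitrary policy set $\Pi$. Their algorithm for this problem, Contextual Bandits with Knapsacks (CBwK), has square-root regret but is not efficient.

When $\Pi$ is too large to enumerate, one assumes an oracle that returns the best policy for a fully labeled data set. Each call means training a classifier, so the number of calls is the usual measure of efficiency. Without knapsacks, \citet{Dudik} obtained near-optimal regret with polynomially many calls, and \citet{Agarwal} reduced the number to $\tilde O(\sqrt{KT/\ln|\Pi|})$. For CBwK, \citet{ADL} gave an algorithm with $\tilde O(d\sqrt{KT\ln|\Pi|})$ calls. The factor $d$ appears because every step of their coordinate descent solves a constrained problem by cutting planes. Their bound therefore exceeds one call per round once $d\ge\sqrt T$.

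To our knowledge this is still the best result for arbitrary policy sets. Later work on constrained contextual bandits, such as \citet{Han}, \citet{SSF} and \citet{BY}, assumes that mean outcomes lie in a known class and uses regression oracles. Recent work with the arg max oracle treats adversarial losses \citep{BH} and small losses \citep{Marinov}, without constraints.

\paragraph{Main Contributions.}
We remove the factor $d$ from the main theorem of \citet{ADL}, losing only a constant factor in regret.\footnote{Our bound also has the better dependence on $\ln|\Pi|$ found in \citet{Agarwal}. That part of the gain could be read off the iteration bound of \citet{ADL}. The removal of $d$ is the substantive improvement.} For $d=\sqrt T$ and polynomially many policies, for example, the number of calls drops from $\tilde O(\sqrt K\,T)$ to $\tilde O(\sqrt{KT})$. We also show that knapsacks alone force regret $\Omega(T/M)$ on an algorithm limited to $M$ calls, for $M$ up to about $\min\{d,\sqrt T\}$. For bounded $K$ our algorithm attains this trade-off up to logarithmic factors.

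A faster solver for the inner problems of \citet{ADL} would not give this result. They have about $\sqrt T$ such problems, and the relevant accuracy is $\eps\approx1/\sqrt T$, so even $1/\eps$ calls per problem gives about $T$ calls in all. We instead price the resources and plan the exploration in a single loop. The loop keeps a list of known policies, optimizes over that list under many Gaussian perturbations, and calls the oracle once at the average of the resulting prices. One potential function accounts for all the calls. A logarithmic transformation of the reward also removes the need for a separate phase that estimates $\OPT/B$.

Several ingredients come from earlier work. The epochs, the logarithmic exploration potential, the warm start and the induction linking variance to regret follow \citet{Agarwal}. The sparsification argument in Appendix~\ref{app:conc} is from \citet{Dudik}, and penalizing violations of a reduced budget is from \citet{ADL}. Averaging dual prices is an old device in column generation \citep{Wentges}. Our Gaussian average is a form of the Steiner point used in convex body chasing \citep{BKLLS,Sellke}. The closest work in technique concerns offline optimization. \citet{BGMM} proved an $\tilde O(1/\eps)$ oracle bound for Euclidean-Lipschitz convex functions on the $\ell_1$ ball, and \citet{MG} and \citet{Loginov} derive such bounds from the stability of Steiner-type centers. The multiplicative stability of Gaussian perturbations is used as in \citet{Abernethy}.

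\paragraph{Organization.}
Section~\ref{sec:prelim} states the problem and the results. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:regret} bounds its regret, and Section~\ref{sec:cbwr} treats concave objectives. The remaining proofs, including that of the lower bound, are in the appendices.

\section{Preliminaries and Main Results}
\label{sec:prelim}

\paragraph{CBwK.}
There is a set $A$ of $K\ge2$ actions, a context space $X$, a horizon $T\ge2$ and a budget $B>0$. The tuples $(x_t,(r_t(a),v_t(a))_{a\in A})$ are drawn i.i.d.\ from an unknown distribution, with $r_t(a)\in[0,1]$ and $v_t(a)\in[0,1]^d$. In round $t$ the learner sees $x_t$, picks $a_t$, and observes the reward $r_t(a_t)$ and the consumption $v_t(a_t)$. Play ends after round $T$, or earlier if the total consumption of some resource exceeds $B$. A known no-op action has zero reward and zero consumption.

\paragraph{Policy Set.}
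The finite set $\Pi\subseteq A^X$ contains the policy that always plays the no-op. We write $\SPi$ for the set of distributions on $\Pi$. For nonnegative weights $q$ on policies, $q(a|x)$ is the total weight of the policies with $\pi(x)=a$. A function of a policy is extended linearly to weights.

\paragraph{Benchmark and Regret.}
Let $R(\pi)=\Ex[r(\pi(x))]$ and $V(\pi)=\Ex[v(\pi(x))]$. Then
\[
\OPT=\max\{TR(P):P\in\SPi,\ TV(P)\le B\mathbf 1\},\qquad \mathrm{regret}(T)=\OPT-\textstyle\sum_t r_t(a_t).
\]

\paragraph{AMO.}
The learner's only access to $\Pi$ is the following oracle.
\begin{definition}
Given pairs $(x_1,\tilde r_1),\dots,(x_n,\tilde r_n)\in X\times[0,1]^A$, the arg max oracle (AMO) returns a policy $\pi\in\Pi$ that maximizes $\sum_t\tilde r_t(\pi(x_t))$.
\end{definition}
By an affine rescaling, the $\tilde r_t$ may take any real values. In running times we count as one step an oracle call, an evaluation of a policy, an arithmetic operation or a Gaussian sample.

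\paragraph{Main Results.}
All hidden constants below are absolute. We have not tried to optimize them, or the polynomial running time.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and let $L\ge\ln(16dT|\Pi|/\delta)$ be an integer. There is a polynomial-time algorithm for CBwK that always makes at most
\[
O\left(\sqrt{\frac{T\,(K+\ln(2d)\ln T)}{L}}\right)
\]
calls to AMO, and that with probability at least $1-\delta$ has
\[
\mathrm{regret}(T)=O\left(\frac{\OPT}{B}+1\right)\sqrt{KTL}.
\]
\end{theorem}

With the smallest allowed $L$, this is the regret bound of \citet[Theorem 1]{ADL}. Since $L\ge\ln(2d)$, the number of calls is $O(\sqrt{KT/L}+\sqrt{T\ln T})$ for every $d$. A larger $L$ trades regret for calls: a limit of $M$ calls adds $O(\OPT/B+1)\sqrt{K(K+\ln(2d)\ln T)}\;T/M$ to the regret. A term of order $T/M$ cannot be avoided.

\begin{theorem}\label{thm:lower}
Let $K\ge3$, $M\ge1$, $d\ge12M$ and $T\ge2500M^2\ln(40M)/\min\{K,M\}$. For every algorithm that makes at most $M$ calls to AMO, there is an instance with $B=T/2$ and $|\Pi|\le4M$ on which, with probability at least $0.7$,
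\[
\mathrm{regret}(T)\ge\frac{T\sqrt{\min\{K,M\}}}{200M}.
\]
This holds even if the algorithm has unlimited computation and observes the outcomes of all actions.
\end{theorem}

To compare the two theorems, fix $c\ge1$ and $L\ge\ln T$, and take $M=\lfloor\sqrt{T/L}/(601c)\rfloor$. If $3\le K\le M\le d/12$, then Theorem~\ref{thm:lower} applies and gives regret above $3c\sqrt{KTL}\ge c(\OPT/B+1)\sqrt{KTL}$. In this range $\Omega(\sqrt{T/L})$ calls are therefore necessary, and Theorem~\ref{thm:main} is within a factor $O(\sqrt{K+\ln(2d)\ln T})$ of optimal. We do not close the gap in $K$. It comes from the term $\sqrt{KT/L}$, which is present without knapsacks, and which \citet{Agarwal} show to be necessary for methods that solve their optimization problem.

\section{Algorithm for the CBwK problem}
\label{sec:alg}

We first merge reward and consumption into one concave objective. Put
\[
\Delta=10^5\sqrt{KL/T}.
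\]
If $B\le8\Delta T$, then $\OPT\le8(\OPT/B)\Delta T$, and always playing the no-op proves Theorem~\ref{thm:main}. So assume $B>8\Delta T$, and let $b=B/T-5\Delta>3\Delta$. Define
\begin{equation}\label{eq:f}
f(r,v)=\frac{\ell(r)-2\phi(v)}3,\qquad
\ell(r)=\begin{cases}b\ln(1+r/b)&r\ge0,\\ r&r<0,\end{cases}\qquad
\phi(v)=\max_j\,(v_j-b)^+ .
\end{equation}
This function is concave and $1$-Lipschitz with respect to $\|\cdot\|_\infty$. Near the optimal reward, the slope of $\ell$ is of order $1/(1+\OPT/B)$. Thus $\ell$ sets the exchange rate between reward and consumption without knowledge of $\OPT$.

Write $y_t(a)=(r_t(a),v_t(a))\in[0,1]^D$ with $D=d+1$, and let
\[
Y(\pi)=\Ex[y(\pi(x))],\qquad f^*=\max_{P\in\SPi}f(Y(P)),\qquad \reg(P)=f^*-f(Y(P)).
\]
On $\SPi$ the function $\reg$ is convex, with values in $[0,1]$. The next lemma is proved in Appendix~\ref{app:reduction}.

\begin{lemma}\label{lem:reduction}
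Suppose that some $\bar Q\in\SPi$ satisfies $\reg(\bar Q)\le\Delta$ and $\|\frac1T\sum_{t=1}^Ty_t(a_t)-Y(\bar Q)\|_\infty\le\Delta$. Then every resource has total consumption below $B$, and $\mathrm{regret}(T)\le(8\,\OPT/B+4)\Delta T$.
\end{lemma}

From here on we use only that $D\le d+1$, and that $f:\R^D\to\R$ is concave and $1$-Lipschitz with computable supergradients.

The algorithm runs in epochs $m=0,1,\dots$, with parameters
\[
\eps_m=2^{-m},\qquad k_m=K/\eps_m,\qquad n_m=2^{16}KL/\eps_m^2,\qquad\beta=1/128.
\]
Epoch $m$ has $n_m$ rounds. It uses a mixed policy $Q_m\in\SPi$ and draws actions from
\begin{equation}\label{eq:p}
p_m(a|x)=\frac{1+k_mQ_m(a|x)}{K+k_m}.
\end{equation}
When the epoch is fixed we drop the subscript $m$, number its rounds $t=1,\dots,n$, and abbreviate $y_t=y_t(a_t)$ and $p_t=p_m(a_t|x_t)$. The importance weights are $\omega_t(\pi)=\ind{\pi(x_t)=a_t}/p_t\in[0,2k]$. Define
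\[
\hY(\pi)=\frac1n\sum_t\omega_t(\pi)y_t,\qquad
\hW(\pi)=\frac1{2kn}\sum_t\omega_t(\pi)^2,\qquad
\hU(q,\pi)=\frac1n\sum_t\frac1{1+kq(\pi(x_t)|x_t)} .
\]
Here $\hY$ estimates $Y$, and $\hW$ measures the variance of that estimate. The quantity $\hU(q,\pi)$ measures how poorly $q$ would explore the actions of $\pi$. Its population version is
\[
U_m(q,\pi)=\Ex_x\Big[\frac1{1+k_mq(\pi(x)|x)}\Big],\qquad\text{and we put}\quad u_m(\pi)=U_m(Q_m,\pi).
\]
The next mixed policy is a solution of the following problem.

\begin{center}
\fbox{\begin{minipage}{5in}
\begin{center}\textbf{Optimization Problem (OP)}\end{center}
Given the data of epoch $m$, find $Q\in\SPi$ such that
\[
\forall P\in\SPi:\qquad f(\hY(P))+\tfrac12\hU(Q,P)\le f(\hY(Q))+\beta\hW(P)+25\eps .
\]
\end{minipage}}
\end{center}

This inequality asks that $Q$ be nearly optimal, and that it explore every $P$ that looks nearly optimal. The term $\beta\hW(P)$ relaxes the demand for policies with large importance weights. We need this relaxation to bound the number of calls.

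\begin{algorithm}[h]
\caption{Main algorithm}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $Q_0$ be the no-op policy.
\FOR{$m=0,1,2,\dots$, until play ends}
\STATE For $n_m$ rounds, observe $x_t$ and play $a_t\sim p_m(\cdot|x_t)$.
\STATE Let $Q_{m+1}$ be the output of Algorithm~\ref{alg:op} on the data of this epoch.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis tracks two properties. We call epoch $m$ \emph{accurate} if, for all $P,Q\in\SPi$,
\begin{align}
\|\hY(P)-Y(P)\|_\infty&\le\beta(u_m(P)+\eps),\label{eq:E1}\\
\max\{\hW(P),\ \hU(Q_m,P)\}&\le2u_m(P)+\eps,\label{eq:E2}\\
U_m(Q,P)&\le4\hU(Q,P)+\eps.\label{eq:E3}
\end{align}
We call $Q_m$ \emph{good} if
\begin{equation}\label{eq:good}
\reg(Q_m)\le128\eps_m\qquad\text{and}\qquad\beta u_m(P)\le\tfrac18\reg(P)+7\eps_m\quad\text{for all }P\in\SPi.
\end{equation}

\subsection{Computational complexity: Solving (OP) with averaged prices}
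\label{sec:solve}

We work with unnormalized weights, and treat their total mass as an extra coordinate. Let
\[
\chi(\pi)=(1,\hY(\pi))\in\R^{D+1},\qquad F(w_0,w')=f(w')-4|w_0-1|,\qquad
\Psi(q)=\frac1{kn}\sum_{t=1}^n\sum_{a\in A}\ln\big(1+kq(a|x_t)\big).
\]
The function $F$ is concave and $5$-Lipschitz with respect to $\|\cdot\|_\infty$. For a list $S$ of policies, with repetitions allowed, and a perturbation $\xi\in\R^{D+1}$, the \emph{restricted problem} is
\[
G_S(\xi)=\max_{q\in[0,1]^S}\ F(\chi(q)+\xi)+\Psi(q).
\]
It involves only known policies, so solving it takes no oracle calls. The next lemma supplies an approximate solution $q$ together with prices $\theta$.

\begin{lemma}\label{lem:inner}
Given $S$, $\xi$ and $\eta>0$, a deterministic procedure running in time $\mathrm{poly}(|S|,n,k,D,1/\eta)$ finds $q\in[0,1]^S$ and $\theta=(\theta_0,\theta')$, with $|\theta_0|\le4$ and $\|\theta'\|_1\le1$, such that for all $q'\in[0,1]^S$ and $w\in\R^{D+1}$,
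\begin{equation}\label{eq:cert}
F(w)+\Psi(q')+\theta\cdot(\chi(q')+\xi-w)\le F(\chi(q)+\xi)+\Psi(q)+\eta.
\end{equation}
\end{lemma}

Using this output $(q,\theta)$, we give every $\pi\in\Pi$ the score
\[
h_S(\xi,\pi)=\theta\cdot\chi(\pi)+\tfrac12\hU(q,\pi).
\]
The perturbations are built from the observed outcomes. They have the form $\xi=\sigma\,\Xi g$, where $g=(g_0,\dots,g_n)$ is a standard Gaussian vector and $\Xi$ is the linear map
\[
\Xi g=\Big(g_0,\ \frac1{\sqrt n}\sum_{t=1}^ng_ty_t\Big).
\]
The remaining parameters of the epoch are
\[
\sigma=\frac{\eps}{\sqrt{2\ln(2D+2)}},\qquad\rho=\sqrt{2\ln(7/\eps)},\qquad
\Lambda=k+\frac{16\sqrt K\rho}{\sigma},\qquad\eta=\frac{\eps}{10\Lambda}.
\]

\begin{algorithm}[h]
\caption{Solving (OP) with averaged prices}\label{alg:op}
\begin{algorithmic}[1]
\STATE Let $S$ list the support of $Q_m$.
\FOR{at most $\lceil2000\Lambda\rceil$ iterations}
\STATE Draw fresh independent perturbations $\xi_1,\dots,\xi_n$. For each, compute $(q_i,\theta_i)$ by Lemma~\ref{lem:inner}.
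\STATE Let $\bar h(\pi)=\frac1n\sum_ih_S(\xi_i,\pi)$. Call AMO to find $\pi$ maximizing $\bar h(\pi)-\beta\hW(\pi)$.\label{step:amo}
\STATE If $\bar h(\pi)-\beta\hW(\pi)\le3\eps$, return $\bar q=\frac1n\sum_iq_i$ scaled to total mass $1$ (or $Q_m$ if $\bar q=0$).\label{step:stop}
\STATE Append $\pi$ to $S$.
\ENDFOR
\STATE Return $Q_m$.
\end{algorithmic}
\end{algorithm}

Step~\ref{step:amo} is a single oracle call. Indeed, with $\bar\theta=\frac1n\sum_i\theta_i$, its objective equals $\bar\theta_0+\frac1n\sum_t\tilde r_t(\pi(x_t))$, where
\[
\tilde r_t(a)=\ind{a=a_t}\Big(\frac{\bar\theta'\cdot y_t}{p_t}-\frac{\beta}{2kp_t^2}\Big)+\frac1{2n}\sum_{i=1}^n\frac1{1+kq_i(a|x_t)}.
\]

\begin{lemma}\label{lem:solver}
Suppose that $n_m\le T$, epoch $m$ is accurate, and $Q_m$ is good. Then Algorithm~\ref{alg:op} returns a solution of (OP), except with probability at most $2n_m|\Pi|e^{-L}$ over the perturbations.
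\end{lemma}

Lemmas~\ref{lem:inner} and~\ref{lem:solver} are proved in Appendix~\ref{app:solver}. The idea is as follows. We have $\chi(\pi)=\Xi z$ for a vector $z$ of importance weights, whose length does not depend on $d$. Inside $F$, giving a small weight to $\pi$ thus has the same effect as a small shift of $g$. Such a shift changes the Gaussian density by at most a constant factor, outside a rare event. A policy with a high average score therefore raises the potential $\Ex[G_S(\xi)]$ by $\Omega(\eps/\Lambda)$. Because we start from $Q_m$, the potential can rise by only $O(\eps)$ in total.

\section{Regret Analysis}
\label{sec:regret}

We analyze the run of Algorithm~\ref{alg:main} that continues for all $T$ rounds, whatever it consumes. Lemma~\ref{lem:reduction} will show that, with high probability, this run stays within the budget and so coincides with the real one. The first step is a concentration bound, proved in Appendix~\ref{app:conc}.

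\begin{lemma}\label{lem:accurate}
Given the history before a completed epoch, the epoch is accurate except with probability at most $2(D+3)|\Pi|e^{-L}$.
\end{lemma}

Next we show that solving (OP) carries goodness from one epoch to the next.

\begin{lemma}\label{lem:induction}
$Q_0$ is good. If $Q_m$ is good, epoch $m$ is accurate and $Q_{m+1}$ solves (OP), then $Q_{m+1}$ is good.
\end{lemma}

\begin{proof}
The first claim holds because $\reg\le1$, $u_0\le1$ and $\eps_0=1$. For the second, write $Q=Q_{m+1}$ and fix $P\in\SPi$. By \eqref{eq:E1} and the Lipschitz property,
\[
f(\hY(Q))-f(\hY(P))\le\reg(P)-\reg(Q)+\beta u_m(P)+\beta u_m(Q)+2\beta\eps_m.
\]
Since $k_{m+1}\ge k_m$, \eqref{eq:E3} gives $u_{m+1}(P)\le U_m(Q,P)\le4\hU(Q,P)+\eps_m$. Substituting these two bounds and \eqref{eq:E2} into (OP) yields
\[
\reg(Q)+\tfrac18u_{m+1}(P)\le\reg(P)+3\beta u_m(P)+\beta u_m(Q)+26\eps_m.
\]
Now apply \eqref{eq:good} to $u_m(P)$ and $u_m(Q)$, and use $\eps_m=2\eps_{m+1}$:
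\[
\tfrac78\reg(Q)+\tfrac18u_{m+1}(P)\le\tfrac{11}8\reg(P)+108\eps_{m+1}.
\]
Both terms on the left are nonnegative. Choosing $P$ with $\reg(P)=0$ gives $\reg(Q)\le128\eps_{m+1}$. For general $P$, dividing by $16$ gives $\beta u_{m+1}(P)\le\frac18\reg(P)+7\eps_{m+1}$.
\end{proof}

Let $m(t)$ be the epoch that contains round $t\in[T]$, and let $\bar Q=\frac1T\sum_{t=1}^TQ_{m(t)}$.

\begin{lemma}\label{lem:general}
With probability at least $1-\delta$, we have $\reg(\bar Q)\le\Delta$ and $\|\frac1T\sum_{t=1}^Ty_t(a_t)-Y(\bar Q)\|_\infty\le\Delta$.
\end{lemma}

\begin{proof}
There are at most $T$ completed epochs, and their lengths sum to at most $T$. By Lemmas~\ref{lem:solver}, \ref{lem:accurate} and~\ref{lem:induction}, every $Q_m$ is good except with probability $(2D+8)T|\Pi|e^{-L}$.

Since $t\le\frac43n_{m(t)}$, we have $\eps_{m(t)}\le296\sqrt{KL/t}$, and hence
\[
\frac1T\sum_{t=1}^T\eps_{m(t)}\le592\sqrt{KL/T}.
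\]
Convexity of $\reg$ now gives $\reg(\bar Q)\le128\cdot592\sqrt{KL/T}\le\Delta$.

The distribution \eqref{eq:p} mixes $Q_m$ with the uniform distribution, which has weight $K/(K+k_m)\le\eps_m$. So the mean of $y_t(a_t)$ given the past is within $\eps_{m(t)}$ of $Y(Q_{m(t)})$ in every coordinate. By the Azuma--Hoeffding inequality, the average outcome is within $\sqrt{L/T}$ of the average of these conditional means, except with probability $2De^{-L}$. This proves the second claim. The total failure probability is at most $(4D+8)T|\Pi|e^{-L}\le16dT|\Pi|e^{-L}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The regret bound follows from Lemmas~\ref{lem:general} and~\ref{lem:reduction}. The oracle is called only after a completed epoch $m$, and then at most $\lceil2000\Lambda_m\rceil$ times, where
\begin{equation}\label{eq:Lambda}
\Lambda_m=2^m\Big(K+32\sqrt{K\ln(2D+2)\ln(7\cdot2^m)}\Big).
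\end{equation}
A completed epoch has $n_m\le T$, so $2^m\le\sqrt{T/(KL)}$. Summing the geometric series gives the stated number of calls. Finally, $|S|$, $n$, $k$ and $1/\eta$ are polynomially bounded, so the running time is polynomial by Lemma~\ref{lem:inner}.
\end{proof}

\section{The CBwR problem}
\label{sec:cbwr}

In Contextual Bandits with concave Rewards (CBwR) there is no budget, and the outcome of a round is the vector $v_t(a_t)\in[0,1]^d$. For a known concave function $f$, the learner wants to minimize
\[
\text{avg-regret}(T)=\max_{P\in\SPi}f(V(P))-f\Big(\frac1T\sum_{t=1}^Tv_t(a_t)\Big).
\]
We assume that $f$ is $\lambda$-Lipschitz on $\R^d$ with respect to $\|\cdot\|_\infty$, and that its supergradients can be computed in polynomial time.\footnote{A concave $\lambda$-Lipschitz function on $[0,1]^d$ extends to $\R^d$ as $w\mapsto\max_{v\in[0,1]^d}\{f(v)-\lambda\|w-v\|_\infty\}$.} If $f$ is $\lambda'$-Lipschitz for a monotone norm $\|\cdot\|$, one may take $\lambda=\lambda'\|\mathbf 1_d\|$. This is the scale factor in the CBwR bound of \citet{ADL}, whose algorithm again makes $\tilde O(d\sqrt{KT\ln|\Pi|})$ calls.

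\begin{theorem}
Let $\delta$ and $L$ be as in Theorem~\ref{thm:main}. There is a polynomial-time algorithm for CBwR that makes $1+O(\sqrt{T(K+\ln(2d)\ln T)/L})$ calls to AMO and, with probability at least $1-\delta$, has average regret $O(\lambda\sqrt{KL/T})$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} with $y_t=v_t$, $D=d$ and objective $f/\lambda$, using one call to obtain an arbitrary initial policy. By Lemma~\ref{lem:general}, the average regret is at most $2\lambda\Delta$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Abernethy et al.(2019)]{Abernethy} J.~Abernethy, Y.~H. Jung, C.~Lee, A.~McMillan and A.~Tewari. Online learning via the differential privacy lens. \emph{NeurIPS}, 2019.
\bibitem[Agarwal et al.(2014)]{Agarwal} A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li and R.~E. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. \emph{ICML}, 2014.
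\bibitem[Agrawal and Devanur(2014)]{AD} S.~Agrawal and N.~R. Devanur. Bandits with concave rewards and convex knapsacks. \emph{EC}, 2014.
\bibitem[Agrawal et al.(2016)]{ADL} S.~Agrawal, N.~R. Devanur and L.~Li. An efficient algorithm for contextual bandits with knapsacks, and an extension to concave objectives. \emph{COLT}, 2016. arXiv:1506.03374.
\bibitem[Badanidiyuru et al.(2013)]{BKS} A.~Badanidiyuru, R.~Kleinberg and A.~Slivkins. Bandits with knapsacks. \emph{FOCS}, 2013.
\bibitem[Badanidiyuru et al.(2014)]{BLS} A.~Badanidiyuru, J.~Langford and A.~Slivkins. Resourceful contextual bandits. \emph{COLT}, 2014.
\bibitem[Banihashem and Hajiaghayi(2026)]{BH} K.~Banihashem and M.~Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109.
\bibitem[Ben Yahmed(2026)]{BY} A.~Ben Yahmed. Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010.
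\bibitem[Bubeck et al.(2020)]{BKLLS} S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li and M.~Sellke. Chasing nested convex bodies nearly optimally. \emph{SODA}, 2020.
\bibitem[Bullins et al.(2026)]{BGMM} B.~Bullins, C.~Guzm\'an, D.~Mart\'inez-Rubio and M.~Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.
\bibitem[Dud\'ik et al.(2011)]{Dudik} M.~Dud\'ik, D.~Hsu, S.~Kale, N.~Karampatziakis, J.~Langford, L.~Reyzin and T.~Zhang. Efficient optimal learning for contextual bandits. \emph{UAI}, 2011.
\bibitem[Han et al.(2023)]{Han} Y.~Han, J.~Zeng, Y.~Wang, Y.~Xiang and J.~Zhang. Optimal contextual bandits with knapsacks under realizability via regression oracles. \emph{AISTATS}, 2023.
\bibitem[Langford and Zhang(2007)]{LZ} J.~Langford and T.~Zhang. The epoch-greedy algorithm for contextual multi-armed bandits. \emph{NIPS}, 2007.
\bibitem[Loginov et al.(2026)]{Loginov} T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov and D.~Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
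\bibitem[Marinov(2027)]{Marinov} T.~V. Marinov. Oracle-efficient first-order regret bounds for general agnostic contextual bandits. arXiv:2612.44162.
\bibitem[Mart\'inez-Rubio and Guzm\'an(2026)]{MG} D.~Mart\'inez-Rubio and C.~Guzm\'an. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701.
\bibitem[Sellke(2020)]{Sellke} M.~Sellke. Chasing convex bodies optimally. \emph{SODA}, 2020.
\bibitem[Slivkins et al.(2023)]{SSF} A.~Slivkins, K.~A. Sankararaman and D.~J. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. \emph{COLT}, 2023.
\bibitem[Wentges(1997)]{Wentges} P.~Wentges. Weighted Dantzig--Wolfe decomposition for linear mixed-integer programming. \emph{International Transactions in Operational Research}, 1997.
\bibitem[Zinkevich(2003)]{Zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
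\end{thebibliography}

\appendix
\begin{center}{\bf\large Appendix}\end{center}

\section{Concentration Inequalities (Proof of Lemma~\ref{lem:accurate})}
\label{app:conc}

Let $\bar Z$ be the average of $n$ independent copies of a random variable $Z\in[0,c]$. Bernstein's inequality states that, except with probability $2e^{-s}$,
\begin{equation}\label{eq:bern}
|\bar Z-\Ex Z|\ \le\ \sqrt{\frac{2s\,\Ex Z^2}n}+\frac{cs}n\ \le\ \frac{\Ex Z}2+\frac{2cs}n .
\end{equation}
The second inequality uses $\Ex Z^2\le c\,\Ex Z$.

Given the earlier history, the rounds of epoch $m$ are i.i.d. For each $\pi$ we have
\[
\Ex[\omega_t(\pi)y_t]=Y(\pi),\qquad\Ex[\omega_t(\pi)^2]=(K+k)u_m(\pi)\le2ku_m(\pi),\qquad kL/n=2^{-16}\eps.
\]
By linearity and the triangle inequality, it is enough to prove \eqref{eq:E1}--\eqref{eq:E3} when $P$ is a single policy $\pi$.

For \eqref{eq:E1}, apply the first bound in \eqref{eq:bern} to each coordinate of $\omega_t(\pi)y_t$, with $c=2k$ and $s=L$. The error is at most $2^{-7}\sqrt{u_m(\pi)\eps}+2^{-15}\eps\le\beta(u_m(\pi)+\eps)$.

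For \eqref{eq:E2}, note that $\hW(\pi)$ and $\hU(Q_m,\pi)$ are averages of variables in $[0,2k]$ with mean at most $u_m(\pi)$. Apply the second bound in \eqref{eq:bern} with $s=L$. Over all $\pi$, the bounds so far fail with probability at most $2(D+2)|\Pi|e^{-L}$.

For \eqref{eq:E3}, associate with each tuple $(\pi,\pi_1,\dots,\pi_k)\in\Pi^{k+1}$ the count $N(x)=|\{j:\pi_j(x)=\pi(x)\}|$. Apply \eqref{eq:bern} with $c=1$ and $s=(k+1)L$. Except with probability $2(|\Pi|e^{-L})^{k+1}\le2|\Pi|e^{-L}$, every tuple satisfies
\begin{equation}\label{eq:tuple}
\Ex_x\frac1{1+N(x)}\le\frac2n\sum_t\frac1{1+N(x_t)}+\eps.
\end{equation}
Given $Q$ and $\pi$, draw $\pi_1,\dots,\pi_k$ independently from $Q$. For fixed $x$, the count $N(x)$ is binomial with parameters $k$ and $p=Q(\pi(x)|x)$. For $p>0$ we have $\Ex\frac1{1+N(x)}=\frac{1-(1-p)^{k+1}}{(k+1)p}\le\min\{1,\frac1{kp}\}$. Together with Jensen's inequality, this gives, for all $p$,
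\[
\frac1{1+kp}\le\Ex\frac1{1+N(x)}\le\frac2{1+kp}.
\]
Averaging \eqref{eq:tuple} over $\pi_1,\dots,\pi_k$ proves \eqref{eq:E3}. \qed

\section{The Logarithmic Objective (Proof of Lemma~\ref{lem:reduction})}
\label{app:reduction}

Let $r_b=\max\{R(P):P\in\SPi,\ V(P)\le b\mathbf 1\}$, so that $3f^*\ge\ell(r_b)$. Mixing an optimal policy for budget $B$ with the no-op shows that $r_b\ge b\,\OPT/B$.

Write $\bar R=R(\bar Q)$ and $\bar\phi=\phi(V(\bar Q))$. Following $\bar Q$ with probability $b/(b+\bar\phi)$, and the no-op otherwise, consumes at most $b$ of each resource in expectation. Hence $\bar R\le r_b(1+\bar\phi/b)$. It follows that $1+\bar R/b\le(1+r_b/b)(1+\bar\phi/b)$, and so $\ell(\bar R)\le\ell(r_b)+\bar\phi$. Therefore
\begin{equation}\label{eq:red}
3\Delta\ \ge\ 3\reg(\bar Q)\ \ge\ \ell(r_b)-\ell(\bar R)+2\bar\phi\ \ge\ \bar\phi.
\end{equation}
The total consumption of each resource is thus at most $T(b+3\Delta+\Delta)<B$. Consumption is nonnegative, so play does not end early.

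By \eqref{eq:red} and the concavity of $\ell$, we also have $3\Delta\ge\ell(r_b)-\ell(\bar R)\ge(r_b-\bar R)/(1+r_b/b)$. Since $b>3\Delta$,
\[
\bar R\ \ge\ r_b\Big(1-\frac{3\Delta}b\Big)-3\Delta\ \ge\ \frac{\OPT}B(b-3\Delta)-3\Delta\ =\ \frac{\OPT}T-8\Delta\frac{\OPT}B-3\Delta.
\]
The average realized reward is at least $\bar R-\Delta$, which proves the lemma. \qed

\section{Implementation Details: Solving (OP)}
\label{app:solver}

\subsection{The restricted problem (Proof of Lemma~\ref{lem:inner})}

Run projected supergradient ascent on $[0,1]^S$, starting from $0$. At the iterate $q^j$, let $w^j=\chi(q^j)+\xi$, and choose a supergradient $\theta^j$ of $F$ at $w^j$ by a fixed rule. Move along the vector $\nabla^j$ with coordinates $\theta^j\cdot\chi(\pi)+\hU(q^j,\pi)$ for $\pi\in S$. Note that $\hU(q,\pi)=\partial\Psi(q)/\partial q(\pi)$.

The domain has diameter $\sqrt{|S|}$, and $\|\nabla^j\|_2\le\sqrt{|S|}\,(2k+5)$. With a suitable constant step size, the average regret of online gradient ascent over $I$ steps is at most the product of these two quantities divided by $\sqrt I$ \citep{Zinkevich}. So $I=\lceil(|S|(2k+5)/\eta)^2\rceil$ steps ensure that $\frac1I\sum_j\nabla^j\cdot(q'-q^j)\le\eta$ for all $q'\in[0,1]^S$.

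Adding the supergradient inequalities for $F$ at $w^j$ and for $\Psi$ at $q^j$ gives
\[
F(w)+\Psi(q')+\theta^j\cdot(\chi(q')+\xi-w)\le F(w^j)+\Psi(q^j)+\nabla^j\cdot(q'-q^j).
\]
Let $q$ and $\theta$ be the averages of the $q^j$ and the $\theta^j$. Averaging over $j$ and using concavity on the right proves \eqref{eq:cert}. The bounds on $\theta$ hold for every supergradient of $F$, and hence for their average. \qed

\subsection{Technical Lemmas}

For the rest of this appendix, fix the data of an epoch that satisfies the hypotheses of Lemma~\ref{lem:solver}. Expectations are over a fresh perturbation $\xi=\sigma\,\Xi g$. The potential of a list is
\[
\Phi(S)=\Ex[G_S(\xi)].
\]
By \eqref{eq:E1}, $\|\hY(P)\|_\infty\le2$ for all $P\in\SPi$. Hence $|h_S(\xi,\pi)|\le7$, and for every $s\ge0$,
\begin{equation}\label{eq:mass}
F(\chi(sP))=f(s\hY(P))-4|s-1|\le f(\hY(P))-2|s-1|.
\end{equation}
Every row of $\Xi$ has Euclidean norm at most $1$. So the $D+1$ coordinates of $\xi$ are centered Gaussians of variance at most $\sigma^2$, and
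\begin{equation}\label{eq:width}
\Ex\|\xi\|_\infty\le\sigma\sqrt{2\ln(2D+2)}=\eps.
\end{equation}

\begin{lemma}[Stopping]\label{lem:stop}
If Algorithm~\ref{alg:op} returns in Step~\ref{step:stop} of an iteration with $\frac1n\sum_i\|\xi_i\|_\infty\le2\eps$, then its output solves (OP).
\end{lemma}

\begin{proof}
Let $(q,\theta)$ be the pair computed for a perturbation $\xi$. Taking $q'=q/2$ and $w=\chi(q)+\xi$ in \eqref{eq:cert} gives
\[
-\tfrac12\theta\cdot\chi(q)\le\Psi(q)-\Psi(q/2)+\eta\le\eps\ln2+\eta.
\]
Next fix $P\in\SPi$, and take $q'=q$ and $w=\chi(P)+\xi$. Since $2\eps\ln2+3\eta\le2\eps$,
\[
F(\chi(P)+\xi)\le F(\chi(q)+\xi)+\theta\cdot\chi(P)+2\eps.
\]
Remove $\xi$ from both sides using the Lipschitz property of $F$, and add $\frac12\hU(q,P)$:
\[
f(\hY(P))+\tfrac12\hU(q,P)\le F(\chi(q))+h_S(\xi,P)+10\|\xi\|_\infty+2\eps.
\]
We average this over $\xi_1,\dots,\xi_n$. The function $\hU(\cdot,P)$ is convex, $F$ is concave, and the stopping rule gives $\bar h(P)\le\beta\hW(P)+3\eps$. Therefore
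\[
f(\hY(P))+\tfrac12\hU(\bar q,P)\le F(\chi(\bar q))+\beta\hW(P)+25\eps.
\]
Write $\bar q=sQ$, where $Q\in\SPi$ is the output. Since $\hU\le1$, we have
\[
\hU(Q,P)\le\max\{1,s\}\,\hU(\bar q,P)\le\hU(\bar q,P)+|s-1|.
\]
By \eqref{eq:mass}, $F(\chi(\bar q))\le f(\hY(Q))-2|s-1|$. Together these inequalities give (OP).
\end{proof}

\begin{lemma}[Progress]\label{lem:progress}
Let $S'$ be the list $S$ with $\pi$ appended. If $\Ex[h_S(\xi,\pi)]\ge2\eps+\beta\hW(\pi)$, then $\Phi(S')\ge\Phi(S)+\eta$.
\end{lemma}

\begin{proof}
Put $\Gamma=\eps+\beta\hW(\pi)\ge\eps$ and $\alpha=\eps/(\Gamma\Lambda)$. Then $\alpha\le1/\Lambda\le1/k$.

We first prove a pointwise bound. Fix any $\xi$, let $(q,\theta)$ be the pair computed for $(S,\xi)$, and let $\xi'=\xi-\alpha\chi(\pi)$. Taking $w=\chi(q')+\xi'$ in \eqref{eq:cert} and maximizing over $q'$ gives
\[
G_S(\xi')+\alpha\,\theta\cdot\chi(\pi)\le F(\chi(q)+\xi)+\Psi(q)+\eta.
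\]
On the list $S'$, we may use the weights $q$ and give weight $\alpha$ to the new entry. Since $\ln(1+x)\ge x/2$ on $[0,1]$, the new entry raises $\Psi$ by
\[
\frac1{kn}\sum_t\ln\Big(1+\frac{k\alpha}{1+kq(\pi(x_t)|x_t)}\Big)\ge\frac\alpha2\hU(q,\pi).
\]
Hence $G_{S'}(\xi')\ge F(\chi(q)+\xi)+\Psi(q)+\frac\alpha2\hU(q,\pi)$. Subtracting the two bounds, and using also $G_{S'}\ge G_S$, we get
\begin{equation}\label{eq:pointwise}
G_{S'}(\xi')-G_S(\xi')\ge\alpha\,h_S(\xi'+\alpha\chi(\pi),\pi)^+-\eta\qquad\text{for every }\xi'.
\end{equation}

Now we average over $\xi'=\sigma\,\Xi g$. The vector $z=(1,\omega_1(\pi)/\sqrt n,\dots,\omega_n(\pi)/\sqrt n)$ satisfies $\Xi z=\chi(\pi)$ and
\[
\|z\|_2^2=1+2k\hW(\pi)\le\frac{256K\Gamma}\eps\le\frac{256K\Gamma^2}{\eps^2}.
\]
Thus $\xi'+\alpha\chi(\pi)=\sigma\,\Xi(g+\nu)$, where $\nu=\alpha z/\sigma$ has $\|\nu\|_2\le16\sqrt K/(\Lambda\sigma)\le1/\rho\le1$. In particular,
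\[
\Pr(\nu\cdot g<-1)\le e^{-\rho^2/2}=\eps/7.
\]
Let $\zeta(g)=h_S(\sigma\,\Xi g,\pi)^+\in[0,7]$. By hypothesis, $\Ex\,\zeta(g)\ge\Gamma+\eps$. A change of variables in the Gaussian density gives
\[
\Ex\,\zeta(g+\nu)=\Ex\big[\zeta(g)\,e^{\nu\cdot g-\|\nu\|_2^2/2}\big]
\ge e^{-3/2}\big(\Ex\,\zeta(g)-7\Pr(\nu\cdot g<-1)\big)\ge\frac\Gamma5.
\]
By \eqref{eq:pointwise}, $\Phi(S')-\Phi(S)\ge\alpha\Gamma/5-\eta=\eps/(5\Lambda)-\eta=\eta$.
\end{proof}

\begin{lemma}[Range]\label{lem:range}
Let $S_0$ list the support of $Q_m$. Then $\Phi(S)\le\Phi(S_0)+189\eps$ for every list $S$.
\end{lemma}

\begin{proof}
By \eqref{eq:width}, $|\Phi(S)-G_S(0)|\le5\eps$ for every list. It is therefore enough to show $G_S(0)\le G_{S_0}(0)+179\eps$.

Goodness gives $\reg(Q_m)\le128\eps$ and $\beta u_m(Q_m)\le23\eps$. With \eqref{eq:E1}, this yields
\begin{equation}\label{eq:start}
G_{S_0}(0)\ge f(\hY(Q_m))+\Psi(Q_m)\ge f^*+\Psi(Q_m)-152\eps.
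\end{equation}
Now take any weights $q=sP$, with $s\ge0$ and $P\in\SPi$. For each pair $(x_t,a)$ we have $\frac{1+kq}{1+kQ_m}\le1+\frac{kq}{1+kQ_m}$. Jensen's inequality over these $nK$ pairs gives
\[
\Psi(q)-\Psi(Q_m)\le\eps\ln\Big(1+\frac{s\,\hU(Q_m,P)}\eps\Big).
\]
We use $\ln(1+x)\le\beta x+\ln(1/\beta)\le\beta x+5$, then $\hU\le1$, and then \eqref{eq:E2}:
\[
\Psi(q)-\Psi(Q_m)\le\beta s\,\hU(Q_m,P)+5\eps\le|s-1|+2\beta u_m(P)+(5+\beta)\eps.
\]
Adding \eqref{eq:mass}, and applying \eqref{eq:E1} and \eqref{eq:good},
\[
F(\chi(q))+\Psi(q)\le f^*+\Psi(Q_m)-\reg(P)+3\beta u_m(P)+6\eps\le f^*+\Psi(Q_m)+27\eps.
\]
Comparing this with \eqref{eq:start} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:solver}}

Call an iteration \emph{typical} if $\frac1n\sum_i\|\xi_i\|_\infty\le2\eps$ and $\bar h(\pi)\le\Ex[h_S(\xi,\pi)]+\eps$ for all $\pi\in\Pi$.

The average $\frac1n\sum_i\|\xi_i\|_\infty$ is a $(\sigma/\sqrt n)$-Lipschitz function of the underlying Gaussians, and its mean is at most $\eps$. By Gaussian concentration, it exceeds $2\eps$ with probability at most $e^{-n\eps^2/(2\sigma^2)}\le e^{-L}$. Given $S$, the scores $h_S(\xi_i,\pi)$ of a fixed $\pi$ are i.i.d.\ in $[-7,7]$. By Hoeffding's inequality, the condition for $\pi$ fails with probability at most $e^{-n\eps^2/98}\le e^{-L}$. So an iteration is typical except with probability $2|\Pi|e^{-L}$.

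Both logarithms in \eqref{eq:Lambda} are at most $L$, and $K\ge2$. Hence $\Lambda\le24KL2^m$, and there are at most $\lceil2000\Lambda\rceil\le n$ iterations. All of them are therefore typical, except with probability $2n|\Pi|e^{-L}$.

Suppose that they are. Every appended policy has $\bar h(\pi)>3\eps+\beta\hW(\pi)$, so it satisfies the hypothesis of Lemma~\ref{lem:progress} and raises $\Phi$ by at least $\eta$. By Lemma~\ref{lem:range}, at most $189\eps/\eta=1890\Lambda$ policies are appended. The algorithm thus returns in Step~\ref{step:stop}, and Lemma~\ref{lem:stop} shows that its output solves (OP). \qed

\section{The Lower Bound (Proof of Theorem~\ref{thm:lower})}
\label{app:lower}

We build a random instance in which the budgets can be balanced only by mixing many policies. The learner cannot imitate a policy that the oracle has not returned.

\paragraph{The instance.}
Let $\kappa\ge2$ be the largest power of two that is at most $\min\{K-1,2M\}$. Let $J=\lceil4M/\kappa\rceil$ and $N=J\kappa/2$. Then
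\[
\kappa\ge\min\{K,M\}/3,\qquad2M\le N\le3M.
\]
Actions $1,\dots,\kappa$ are \emph{active} and have reward $1$. The other actions are no-ops. Contexts are uniform on a large finite set $X$. For each $i\in[J]$ and $x\in X$, draw an independent uniform permutation $\psi_{i,x}$ of $[\kappa]$. We call $\psi_{i,x}(a)$ the $i$th \emph{label} of the active action $a$ at $x$. The set $\Pi$ consists of the no-op policy and the $N$ policies
\[
\pi_{i,l}(x)=\psi_{i,x}^{-1}(l),\qquad i\in[J],\ l\in[\kappa/2].
\]
Let $\mu\in\R^\kappa$ be the mixture of the uniform distributions on $[\kappa]$ and on $[\kappa/2]$, with weights $1-1/J$ and $1/J$. Thus $\mu_l-\mu_{l+\kappa/2}=1/N$ for $l\le\kappa/2$. Let $H\in\{\pm1\}^{\kappa\times\kappa}$ be a Hadamard matrix. There are $2J\kappa\le12M\le d$ resources indexed by $(i,j,\pm)$, and any further resources are unused. At context $x$, an active action $a$ consumes
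\[
\tfrac12\pm\tfrac14\big(H_{j,\psi_{i,x}(a)}-(H\mu)_j\big)\in[0,1]
\]
of resource $(i,j,\pm)$. The budget is $B=T/2$.

Consider the uniform mixture of the $\pi_{i,l}$. Averaged over the permutations, each label of its action has distribution $\mu$. By the law of large numbers, its mean consumption of each resource $(i,j,\pm)$ tends to $1/2$ in probability as $|X|\to\infty$. A small weight on the no-op then makes it feasible. We take $X$ so large that $\OPT\ge T-1$ with probability at least $0.9$, and that $x_1,\dots,x_T$ are distinct with probability at least $0.9$.

\paragraph{Policies that are not returned.}
Let $c_{i,l}$ count the rounds in which the learner plays an active action whose $i$th label is $l$. Let $\mathcal H$ be the set of indices $(i,l)\in[J]\times[\kappa/2]$ that the oracle never returns, so $|\mathcal H|\ge N/2$. Define
\[
\Sigma=\sum_{(i,l)\in\mathcal H}\big(c_{i,l}-c_{i,l+\kappa/2}\big).
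\]
Condition on the learner's random seed and on a sequence of distinct contexts. We claim that $\Pr(\Sigma>T/8)\le0.1$.

Fix a sequence of $M$ policy indices. Consider the \emph{forced run} in which the oracle answers with these policies, whatever it is asked. (If the learner's behavior becomes undefined, let it play no-ops from then on.) In this run $\mathcal H$ is fixed in advance. Condition further on the values of the listed policies on all of $X$.

The action $a_t$ is now determined by the permutations at $x_1,\dots,x_{t-1}$, even with full feedback. The permutations $\psi_{1,x_t},\dots,\psi_{J,x_t}$ are independent of these and of each other. Each is uniform subject to prescribed preimages of the listed labels. For $(i,l)\in\mathcal H$, neither $l$ nor $l+\kappa/2$ has a prescribed preimage, so an active $a_t$ is equally likely to have either as its $i$th label.

Hence $\Sigma$ is a sum of $JT$ martingale differences in $[-1,1]$, one for each pair $(t,i)$. By Azuma's inequality, it exceeds $T/8$ with probability at most $e^{-T/(128J)}$. The real run coincides with the forced run for its own sequence of answers, padded with the no-op policy. There are at most $(4M)^M$ sequences. Since $J\le18M/\min\{K,M\}$, the assumption on $T$ gives $T/(128J)\ge M\ln(40M)$. A union bound proves the claim.

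\paragraph{Regret.}
With probability at least $0.7$, both $\OPT\ge T-1$ and $\Sigma\le T/8$ hold. Assume so. Let $\tau$ be the number of active plays, so that the learner's reward is at most $\tau$. Write $c_i=(c_{i,1},\dots,c_{i,\kappa})$.

The total consumption of resource $(i,j,\pm)$ is $\frac\tau2\pm\frac14(H(c_i-\tau\mu))_j$, and it is at most $B+1$. Every $w\in\R^\kappa$ satisfies $\|Hw\|_\infty\ge\|w\|_2\ge\|w\|_1/\sqrt\kappa$. Therefore
\[
2J\sqrt\kappa\,(T-\tau+2)\ \ge\ \sum_{i=1}^J\|c_i-\tau\mu\|_1\ \ge\ \sum_{(i,l)\in\mathcal H}\Big(\frac\tau N-c_{i,l}+c_{i,l+\kappa/2}\Big)\ \ge\ \frac\tau2-\frac T8.
\]
If $\tau\ge T/2$, then using $J\kappa\le6M$ we get $T-\tau+2\ge T\sqrt\kappa/(96M)$. If $\tau<T/2$, the same inequality holds trivially. Thus
\[
\mathrm{regret}(T)\ \ge\ T-1-\tau\ \ge\ \frac{T\sqrt{\min\{K,M\}}}{170M}-3\ \ge\ \frac{T\sqrt{\min\{K,M\}}}{200M}.
\]
The last step holds because the assumption on $T$ gives $T\sqrt{\min\{K,M\}}/M\ge9000$. The probability $0.7$ is an average over the permutations, so it is attained for some fixed choice of them. \qed

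\end{document}
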